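# Rounding Semidefinite Relaxations for Sensor Network Localization and Nearest Low-Dimensional Distance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite programming (SDP) relaxation of sensor network localization returns points in a high-dimensional space, which must then be rounded to $\mathbb R^r$. We give rounding methods whose guarantees need no noise model.

When all squared distances are measured and no node is held fixed, we round a strengthened relaxation to a configuration whose least squares value is at most $2+\sqrt2$ times that of the relaxation. This gives a constant-factor approximation to the nearest $r$-dimensional Euclidean distance matrix, for all data and all $r$. It follows that an SDP solution on any graph can be rounded while increasing the Frobenius error of its full distance matrix by a factor less than 3, if anchors are treated as ordinary nodes.

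For fixed $r$ we also allow fixed anchors and missing distances. We obtain a polynomial-time approximation scheme for complete data. For evenly spread networks with a fixed radio range, we reach the globally optimal residual in polynomial time, up to any fixed fraction of the noise level.

Finally, for well-spread sensors and small errors, we prove that principal components followed by a Procrustes alignment give position errors of optimal order. Reading the positions directly from the SDP solution can be arbitrarily worse.

## 1 Introduction

In sensor network localization (SNL) one seeks the positions of sensors in $\mathbb R^r$ from noisy measurements of some distances and from the known positions of a few anchors. The least squares formulation is nonconvex. Its SDP relaxation drops the requirement that the points lie in $\mathbb R^r$, so a rounding step has to restore it.

Ding, Krislock, Qian and Wolkowicz [13] treat SNL as a Euclidean distance matrix (EDM) problem and compare two roundings. Method 1 reads the positions from a block of the SDP solution. Method 2 takes principal components and aligns them with the anchors. Method 2 was much more accurate in their tests, but neither method came with a guarantee. They describe the search for the best rounding as an open and hard problem.

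We show that both methods can lose a factor that grows with the network, and that this loss is avoidable. Principal components shorten the distance from each node to the centroid, and this error enters a whole row of the distance matrix. We restore the lost length by a random move, of mean zero, along one principal axis. The variance of these moves is paid for by a term that can be added to the relaxation without destroying convexity.

The result applies beyond sensor networks. Finding the nearest EDM of embedding dimension $r$ is the *squared stress* problem of multidimensional scaling, studied at least since [27]. We know of no earlier polynomial-time algorithm for it with a constant-factor guarantee on arbitrary data. Ours has factor $2+\sqrt2$ in every dimension, and it computes a lower bound that certifies this factor.

### 1.1 Related Work and Applications

The SDP relaxations originate in [1, 8], and their exactness for noiseless data is characterized in [23]. Javanmard and Montanari [17] bound the error of an SDP followed by principal components, for random geometric graphs and bounded noise. Randomized rank reduction [24] controls the distortion of each constraint, but does not compare the result with the best fit. Perturbation bounds for principal components and Procrustes alignment appear in [4, 25]. The squared stress of principal components is analyzed in [26].

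With missing distances it is NP-hard to decide whether an exact fit exists [22], so no multiplicative guarantee is possible on all graphs unless P = NP. Exact completion for dense patterns is studied in [14]. Hardness results for fitting complete data are given in [9]. For least squares fitting of *unsquared* distances, which we do not treat, there is a logarithmic approximation on the line [12] and an additive scheme whose error is proportional to the size of the data [3]. The papers [10, 11] study the landscape of the squared stress when the search dimension exceeds $r$.

The strengthening that we use is known. It is the convex envelope of the squared Frobenius norm on matrices of rank at most $r$; see [7, 16]. Closely related Lagrangian bounds are used in [20] for distance matrices and in [28] for correlation matrices. This literature gives conditions for a zero duality gap. Our contribution is the rounding, and with it a bound on the gap for every input.

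Section 5 adapts the guess-and-linearize technique of [5] and the covering argument of [2]. Relative-error schemes for dense discrete problems and for weighted low-rank approximation appear in [18, 21]. The new step is a change of variables that makes the additive error proportional to the error of the given solution, however degenerate the configuration is.

### 1.2 Outline

Section 2 formulates the problem, and Section 3 contains two facts from distance geometry. The main results are:

> (i) the factor $2+\sqrt2$ for complete data without fixed anchors, and its consequence for any graph (Section 4); (ii) an approximation scheme for fixed $r$ that allows fixed anchors and missing distances (Section 5); (iii) worst-case bounds that separate Methods 1 and 2 (Section 6).

Section 7 has concluding remarks.

## 2 SNL Problem Formulation

There are $n$ sensors and $m\ge0$ anchors, and $N=n+m>r$. A *configuration* is a matrix $P\in\mathbb R^{N\times r}$ with rows $p_i$, the sensors listed first. Its EDM is $D(P)=(\|p_i-p_j\|^2)_{ij}$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\circ$ is the entrywise product, $e$ is the vector of ones, and $J=I-ee^T/N$. Rigid motions include reflections.

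If $m>0$, the anchor positions are the rows of a matrix $A$ of rank $r$ with $A^Te=0$. We call $P$ *admissible* if its last $m$ rows are the image of $A$ under a rigid motion. An admissible configuration can thus be moved to the form $\binom XA$.

The measured squared distances form a symmetric matrix $E$ with zero diagonal and otherwise arbitrary real entries. A symmetric $0,1$ matrix $W$ marks the measured pairs. It is zero on the diagonal and on pairs of anchors. The data are *complete* if all other entries of $W$ are 1. We call $W$ a *radio graph* of range $R$ if it marks exactly those remaining pairs whose true distance is at most $R$. The problem is
$$
\operatorname{res}^*=\min_{P\text{ admissible}}\operatorname{res}(P),\qquad \operatorname{res}(P)=\|W\circ(D(P)-E)\|. \tag{2.1}
$$

For symmetric $Y$, let
$$
\mathcal K(Y)=\operatorname{diag}(Y)e^T+e\operatorname{diag}(Y)^T-2Y .
$$
Then $D(P)=\mathcal K(PP^T)$ and $\mathcal K(JYJ)=\mathcal K(Y)$. The relaxation in [13], without its optional distance bounds, is
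$$
\min\ \|W\circ(\mathcal K(\bar Y)-E)\|^2\quad\text{subject to}\quad \bar Y\succeq0,\quad \bar Y_{22}=AA^T. \tag{2.2}
$$
The *error* of $\bar Y$ with respect to $P$ is $\|\mathcal K(\bar Y)-D(P)\|$.

The *principal factor* of $Y\succeq0$ is $U=V\Lambda^{1/2}$. Here $\Lambda$ is the diagonal matrix of the $r$ largest eigenvalues, and $V$ holds corresponding orthonormal eigenvectors.

> **Method 1.** Return the unique $\hat X$ with $\bar Y_{12}=\hat XA^T$.
>
> **Method 2.** Take the principal factor of $J\bar YJ$. Apply a rigid motion that fits its anchor rows to $A$ best in least squares.

In [13] the origin for Method 2 stays at the centroid of the anchors. We use the centroid of all nodes, as is usual for principal components.

Running times count real arithmetic operations. We treat as available a spectral decomposition, and the solution of a system of polynomial equations and inequalities of bounded size and degree [6].

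## 3 Distance Geometry

A symmetric matrix $Y$ is *centered* if $Ye=0$.

**Lemma 3.1.** *If $Y$ is centered, then*
$$
\|\mathcal K(Y)\|^2=4\|Y\|^2+2N\|\operatorname{diag}Y\|^2+2(\operatorname{trace}Y)^2 .
$$
*In particular, $2\|Y\|\le\|\mathcal K(Y)\|\le2\sqrt{N+1}\,\|Y\|$.*

**Proof.** Put $y=\operatorname{diag}Y$. The matrix $ye^T+ey^T$ is orthogonal to $Y$ and has squared norm $2N\|y\|^2+2(e^Ty)^2\le4N\|Y\|^2$. ∎

Let $U$ be the principal factor of a centered $Y\succeq0$, and let $P^Te=0$. Since $UU^T$ is a nearest matrix of rank at most $r$ to $Y$, the lemma gives
$$
\|UU^T-PP^T\|\le2\|Y-PP^T\|\le\|\mathcal K(Y)-D(P)\|. \tag{3.1}
$$

The next lemma is known; see [15]. We include the short proof.

**Lemma 3.2.** *Let $U,P\in\mathbb R^{N\times r}$. After $P$ is multiplied on the right by a suitable orthogonal matrix, $\Delta=P-U$ satisfies*
$$
\max\{\|\Delta U^T\|,\ \|\Delta P^T\|,\ \|\Delta\Delta^T\|\}\le\sqrt2\,\|PP^T-UU^T\| .
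$$

**Proof.** By the polar decomposition we may arrange that $U^TP$ is symmetric and positive semidefinite. Put $\Sigma=P+U$. Then $\Sigma^T\Delta$ is symmetric and $PP^T-UU^T=\frac12(\Sigma\Delta^T+\Delta\Sigma^T)$. Hence
$$
2\|PP^T-UU^T\|^2=\operatorname{trace}(\Sigma^T\Sigma\,\Delta^T\Delta)+\|\Sigma^T\Delta\|^2 .
$$
Finally, $\Sigma^T\Sigma=P^TP+U^TU+2U^TP$ dominates each of $U^TU$, $P^TP$ and $\Delta^T\Delta$. ∎

## 4 A Strengthened SDP Relaxation and its Rounding

In Sections 4.1 and 4.2 the data are complete and $m=0$. The value of (2.2) can then be zero while $\operatorname{res}^*>0$. This happens whenever $E$ is an EDM of embedding dimension greater than $r$.

### 4.1 The Relaxation

Let $\mathcal C_r$ be the convex set of triples of symmetric $N\times N$ matrices with
$$
Y\succeq0,\qquad \begin{pmatrix}S&Y\\Y&\Theta\end{pmatrix}\succeq0,\qquad \Theta\preceq I,\qquad\operatorname{trace}\Theta\le r .
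$$
Consider
$$
\begin{aligned}
g^*=\min\quad& g(Y,S):=\|\mathcal K(Y)-E\|^2+4\left(\operatorname{trace}S-\|Y\|^2\right)\\
\text{subject to}\quad&(Y,S,\Theta)\in\mathcal C_r,\quad Ye=0 .
\end{aligned}\tag{4.1}
$$
By Lemma 3.1 the term $-4\|Y\|^2$ cancels, so $g$ is a convex quadratic on the feasible set.

Given $P$ with $P^Te=0$, take $Y=PP^T$ and $S=Y^2$, and let $\Theta$ be the orthogonal projection onto the range of $Y$. This triple is feasible and has value $\operatorname{res}(P)^2$. Therefore
$$
g^*\le(\operatorname{res}^*)^2. \tag{4.2}
$$

Let $Y\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and put $t=\sum_{j>r}\lambda_j$. We spread the discarded trace $t$ over the smallest of the retained eigenvalues. Let $\tau\ge\lambda_r$ be the unique number with $\sum_{j\le r}\max(\tau-\lambda_j,0)=t$, and define
$$
\mu_j=\max(\lambda_j,\tau)\quad(1\le j\le N),\qquad \gamma(Y)=\sum_{j\le r}\mu_j^2-\|Y\|^2 .
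$$

**Lemma 4.1.** *For every $Y\succeq0$ we have $\gamma(Y)\ge\sum_{j>r}\lambda_j^2$. If $(Y,S,\Theta)\in\mathcal C_r$, then $\operatorname{trace}S-\|Y\|^2\ge\gamma(Y)$.*

**Proof.** We have $\mu_j=\tau$ whenever $j\ge r$ or $\mu_j\ne\lambda_j$. Also $\sum_{j\le r}(\mu_j-\lambda_j)=t$. Thus
$$
\sum_{j\le N}\mu_j\lambda_j=\sum_{j\le r}\mu_j\lambda_j+\tau t=\sum_{j\le r}\mu_j^2. \tag{4.3}
$$
It follows that
$$
\gamma(Y)=\sum_{j\le r}\lambda_j(\mu_j-\lambda_j)+\sum_{j>r}\lambda_j(\tau-\lambda_j)\ge\lambda_rt+(\tau-\lambda_r)t=\tau t\ge\sum_{j>r}\lambda_j^2 .
$$

For the second claim, write $S$ and $\Theta$ in an eigenbasis of $Y$. The block constraint gives $S_{jj}\ge2\mu_j\lambda_j-\mu_j^2\Theta_{jj}$. The numbers $\Theta_{jj}$ lie in $[0,1]$ and have sum at most $r$, so $\sum_j\mu_j^2\Theta_{jj}\le\sum_{j\le r}\mu_j^2$. Summing and using (4.3) gives $\operatorname{trace}S\ge\sum_{j\le r}\mu_j^2$. ∎

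### 4.2 Restoring the Lost Lengths

**Lemma 4.2.** *For every $Y\succeq0$ there is a random $P\in\mathbb R^{N\times r}$ with independent rows, each taking at most $2r$ values, such that $\operatorname{diag}(PP^T)=\operatorname{diag}Y$ always, and*
$$
\|\mathbb E\,PP^T-Y\|^2\le\gamma(Y),\qquad \mathbb E\,\|PP^T-\mathbb E\,PP^T\|^2\le2\gamma(Y).
$$

**Proof.** Let $U$ be the principal factor of $Y$, with rows $u_i$. Put $T=Y-UU^T\succeq0$ and $t_i=T_{ii}$. Then $\sum_it_i=t$, and $\|T\|^2\le\gamma(Y)$ by Lemma 4.1. If $t=0$, take $P=U$.

Otherwise the numbers $\pi_j=(\mu_j-\lambda_j)/t$, $j\le r$, form a probability vector. Put $\Pi=\operatorname{Diag}(\pi)$. Independently for each node $i$, choose an axis $j$ with probability $\pi_j$. Obtain $p_i$ from $u_i$ by replacing the coordinate $u_{ij}$ with
$$
\pm\sqrt{u_{ij}^2+t_i},
$$
where the sign is random and the new coordinate has mean $u_{ij}$. Then $\|p_i\|^2=Y_{ii}$. The move $\xi_i=p_i-u_i$ has mean zero and covariance $t_i\Pi$.

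The matrix $\mathbb E\,PP^T-Y$ is zero on the diagonal and equals $-T$ elsewhere. This proves the first inequality.

For $i\ne k$, the terms $\xi_i^Tu_k$, $u_i^T\xi_k$ and $\xi_i^T\xi_k$ are uncorrelated. Therefore
$$
\operatorname{Var}(p_i^Tp_k)=t_i\,u_k^T\Pi u_k+t_k\,u_i^T\Pi u_i+t_it_k\operatorname{trace}\Pi^2 .
$$
The diagonal of $PP^T$ is constant. The right side is nonnegative also for $i=k$, so summing it over all pairs bounds the total variance by
$$
\sum_{j\le r}\left(2t\pi_j\lambda_j+t^2\pi_j^2\right)=\sum_{j\le r}(\mu_j^2-\lambda_j^2)=\gamma(Y)+\|T\|^2\le2\gamma(Y).\qquad∎
$$

**Theorem 4.3.** *Let the data be complete, let $m=0$, and let $r<N$ be arbitrary. From any feasible point of (4.1) one can compute, deterministically and in time polynomial in $N$, a configuration $\hat P\in\mathbb R^{N\times r}$ with*
$$
\|D(\hat P)-E\|^2\le(2+\sqrt2)\,g(Y,S).
$$
*In particular, an optimal point gives*
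$$
g^*\le(\operatorname{res}^*)^2\le\operatorname{res}(\hat P)^2\le(2+\sqrt2)\,g^* .
$$

**Proof.** Put $a=\|\mathcal K(Y)-E\|$ and $b=2\sqrt{\gamma(Y)}$. Lemma 4.1 gives $a^2+b^2\le g(Y,S)$.

Let $P$ be as in Lemma 4.2. Since the diagonals agree, $D(P)=\mathcal K(Y)-2(PP^T-Y)$. Splitting into squared mean and variance gives
$$
\mathbb E\,\|D(P)-E\|^2\le(a+b)^2+2b^2\le(2+\sqrt2)(a^2+b^2),
$$
because $2+\sqrt2$ is the largest eigenvalue of $\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$.

Now fix the rows one at a time. For each row, choose among its at most $2r$ values one that minimizes the conditional expectation. This expectation is a sum over pairs of rows, so it is computable in polynomial time, and it never increases. The last assertion follows from (4.2). ∎

**Remark 4.4.** Once $Y$ is parametrized on $e^\perp$, problem (4.1) is strictly feasible. Its sublevel sets are bounded, by Lemmas 3.1 and 4.1. Standard methods reach the value $g^*+\eta$ in time polynomial in $N$ and $\log(2+\|E\|^2/\eta)$. This adds at most $(2+\sqrt2)\eta$ to the bound.

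**Remark 4.5.** The same proof gives the factor $2+\sqrt2$ for the squared distance from a symmetric matrix $C$ to the correlation matrices of rank at most $r$. One minimizes $\operatorname{trace}S-2\langle C,Y\rangle+\|C\|^2$ over $\mathcal C_r$ subject to $\operatorname{diag}Y=e$, and applies Lemma 4.2.

### 4.3 Estimating Sensor Positions on an Arbitrary Graph

A solution of (2.2) supplies a complete distance matrix, so Theorem 4.3 applies to it.

> **Method 3.** Solve (4.1) with data $\mathcal K(\bar Y)$, treating the anchors as ordinary nodes. Round as in Theorem 4.3, and align the result with $A$ as in Method 2.

**Corollary 4.6.** *For every $\bar Y\succeq0$, the output $\hat P$ of Method 3 satisfies*
$$
\|D(\hat P)-D(P)\|\le\Big(1+\sqrt{2+\sqrt2}\Big)\|\mathcal K(\bar Y)-D(P)\|\qquad\text{for all }P\in\mathbb R^{N\times r}.
$$
*The constant is less than 3.*

**Proof.** Theorem 4.3 gives $\|D(\hat P)-\mathcal K(\bar Y)\|^2\le(2+\sqrt2)\|D(P)-\mathcal K(\bar Y)\|^2$. Apply the triangle inequality. ∎

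## 5 An Approximation Scheme with Anchors and Missing Distances

We return to (2.1), with $r$ fixed. Regard the rows of $W$ as sets of nodes. Their *VC dimension* is the largest size of a node set on which they cut out every subset. Let $d$ be an upper bound for it. One can always take $d=\log_2N$.

For a radio graph, each row is the set of nodes in a ball, with one node or all anchors removed. Balls in $\mathbb R^r$ have VC dimension $r+1$. By Sauer's lemma, the rows cut out at most $(k+2)(k+1)^{r+1}$ subsets of any $k$ nodes. Hence $d$ can be chosen to depend only on $r$. This includes complete data.

We use the following form of the Vapnik–Chervonenkis sampling theorem [19]. There is an absolute constant $C_0$ such that, for every probability vector $a\in\mathbb R^N$ and every $\delta\in(0,1)$, some average $\tilde a$ of $s=\lceil C_0(d+1)/\delta^2\rceil$ standard unit vectors satisfies
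$$
\|W(a-\tilde a)\|_\infty\le\delta. \tag{5.1}
$$

### 5.1 Nearly Optimal Rounding

**Theorem 5.1.** *Fix $r$ and $\varepsilon\in(0,1)$. Given $W$, $E$, $A$, a matrix $\bar Y\succeq0$ and a radius $\rho>0$, one can compute an admissible $\hat P$ such that*
$$
\operatorname{res}(\hat P)\le\operatorname{res}(P)+\varepsilon\rho
$$
*for every admissible $P$ with $\|D(P)-\mathcal K(\bar Y)\|\le\rho$. The algorithm is deterministic and takes $N^{C(d+1)}$ operations, where $C$ depends only on $r$ and $\varepsilon$. Thus it is polynomial for radio graphs and quasi-polynomial for all graphs.*

**Proof.** Rescale so that $\rho=1$, and replace $\bar Y$ by $J\bar YJ$. Fix a competitor $P$ as in the statement. If there is none, any admissible output will do. Constants in $O(\cdot)$ depend only on $r$. The number $\delta\in(0,\frac12)$ is chosen at the end.

*Step 1: bounded variables.* Let $U=V\Lambda^{1/2}$ be the principal factor of $\bar Y$, and let $u_i,v_i$ be the rows of $U,V$. To a position $p$ of node $i$, assign the vector
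$$
z_i(p)=\Big(N^{-1/2},\ \ N^{1/2}(\|p\|^2-\bar Y_{ii}),\ \ v_i,\ \ \Lambda^{1/2}(p-u_i),\ \ p-u_i\Big)\in\mathbb R^q,\qquad q=3r+2 .
$$
For vectors split into these five parts, define a symmetric matrix $H$, of spectral norm 2, by
$$
x^THy=x_1y_2+x_2y_1-2\left(x_3^Ty_4+x_4^Ty_3+x_5^Ty_5\right).
$$
Expanding gives
$$
z_i(p_i)^THz_j(p_j)=\|p_i-p_j\|^2-(D_0)_{ij},\qquad (D_0)_{ij}:=\bar Y_{ii}+\bar Y_{jj}-2u_i^Tu_j .
$$
Put $B=W\circ(E-D_0)$. For any configuration, let $Z$ be the matrix with rows $z_i(p_i)$. Its residual is
$$
\|W\circ(ZHZ^T)-B\|. \tag{5.2}
$$

Center the competitor $P$ and rotate it as in Lemma 3.2. This changes neither $D(P)$ nor admissibility. With $\Delta=P-U$, Lemma 3.1, (3.1) and Lemma 3.2 give
$$
N\|\operatorname{diag}(PP^T-\bar Y)\|^2\le\tfrac12,\qquad\|\Delta\Lambda^{1/2}\|^2=\|\Delta U^T\|^2\le2,\qquad\|\Delta\|^2\le\sqrt r\,\|\Delta\Delta^T\|\le\sqrt{2r}.
$$
So its matrix $Z$ has $\|Z\|^2\le1+\frac12+r+2+\sqrt{2r}\le6r$.

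*Step 2: finite lists.* Let each sensor be a block, and let the anchors together form one block. A placement of a sensor is a point $p$. A placement of the anchors is a map $a\mapsto Qa+w$ with $Q$ orthogonal.

The rows of $Z$ in a block are affine functions of $(p,\|p\|^2)$, or of $(Q,w,Q^Tw,\|w\|^2)$. So each block of $Z$ lies in a known affine space of dimension $O(1)$. Cover the points of norm at most $\sqrt{6r}$ in this space by grid cubes of diameter $\delta/\sqrt N$. For each cube, find a placement that maps into it, if one exists. This is a polynomial system of bounded size and degree.

We obtain a list of polynomial length for each block. Some configuration $P'$ drawn from the lists has a matrix $Z'$ with $\|Z'-Z\|\le\delta$. By (5.2),
$$
\|Z'\|^2\le9r,\qquad\operatorname{res}(P')\le\operatorname{res}(P)+O(\delta),\qquad\|B\|\le\operatorname{res}(P')+O(1). \tag{5.3}
$$

*Step 3: independent choices.* Put a probability distribution on each list and choose the blocks independently. From now on $Z$ denotes the resulting random matrix, with columns $Z_k$. Put
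$$
\bar Z=\mathbb EZ,\qquad\bar y^{kl}=\mathbb E(Z_k\circ Z_l),\qquad y^{kl}=Z'_k\circ Z'_l .
$$
Both $W$ and $B$ vanish within each block. Independence therefore gives
$$
\mathbb E\operatorname{res}^2=\|B\|^2-2\operatorname{trace}(H\bar Z^TB\bar Z)+\sum_{k,l,k',l'}H_{kk'}H_{ll'}\,(\bar y^{kl})^TW\bar y^{k'l'}. \tag{5.4}
$$
The same expression in $Z'$ and $y^{kl}$ equals $\operatorname{res}(P')^2$. Suppose that
$$
\mathbb E\|Z\|^2=O(1),\qquad\|B(\bar Z-Z')\|=O(\delta)\|B\|,\qquad\|W(\bar y^{kl}-y^{kl})\|_\infty=O(\delta)\ \text{ for all }k,l. \tag{5.5}
$$
The trace terms of the two expressions then differ by
$$
2\left|\operatorname{trace}\big(H(\bar Z+Z')^TB(\bar Z-Z')\big)\right|=O(\delta)\|B\| .
$$
All $\bar y^{kl}$ and $y^{kl}$ have $\ell_1$ norm $O(1)$, and $W$ is symmetric, so the last sums differ by $O(\delta)$. Using (5.3),
$$
\mathbb E\operatorname{res}^2\le\operatorname{res}(P')^2+O(\delta)\big(1+\operatorname{res}(P')\big)\le\big(\operatorname{res}(P)+O(\sqrt\delta)\big)^2. \tag{5.6}
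$$
Fixing the blocks one at a time by conditional expectations gives an admissible configuration that meets this bound.

*Step 4: enforcing (5.5).* Let the columns of $F$ be orthonormal eigenvectors of $B$ for the eigenvalues of absolute value greater than $\delta\|B\|$. There are at most $\delta^{-2}$ of them. We enumerate two kinds of guesses.

- We guess each entry of $F^TZ'$ to within $\delta^2$. The number of possibilities depends only on $r$ and $\delta$.
- We guess each $Wy^{kl}$ to within $O(\delta)$ in the maximum norm. Apply (5.1) to the normalized positive and negative parts of $y^{kl}$, and round their masses, which are at most $9r$, to multiples of $\delta$. This shows that $O(\delta^{-2}N^{2s})$ candidates suffice for each pair $k,l$.

For each combined guess, require that $\mathbb E\|Z\|^2\le9r$, and that $F^T\bar Z$ and the vectors $W\bar y^{kl}$ lie within the stated distances of their guesses. These are linear inequalities in the probabilities. Their coefficients are bounded, and it suffices to satisfy them to within $\delta^2$, which takes polynomial time.

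For a correct guess the system is feasible, since the point mass at $P'$ satisfies it. Any solution satisfies the first and third conditions in (5.5). It also has $\|F^T(\bar Z-Z')\|=O(\delta)$, and hence
$$
\|B(\bar Z-Z')\|\le\|B\|\,\|F^T(\bar Z-Z')\|+\delta\|B\|\,\|\bar Z-Z'\|=O(\delta)\|B\| .
$$

Choose $\delta$ so that the term $O(\sqrt\delta)$ in (5.6) is at most $\varepsilon$. Return the configuration of least residual over all guesses. The lists and guesses do not depend on $P$, so this output works for every competitor. The number of guesses gives the stated running time. ∎

### 5.2 Approaching the Global Optimum

The *condition number* of an admissible $P^\circ$ is the least $\kappa\in[1,\infty]$ such that
$$
\|D(P)-D(P^\circ)\|\le\kappa\,\|W\circ(D(P)-D(P^\circ))\|\qquad\text{for all admissible }P. \tag{5.7}
$$
Only $r$-dimensional configurations occur here. We make no assumption on the exactness of (2.2).

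**Corollary 5.2.** *Fix $r,d,\kappa$ and $\varepsilon\in(0,1)$. From any admissible $P_0$ and any integer $k\ge1$, one can compute in time polynomial in $N$ and $k$ an admissible $\hat P$ with*
$$
\operatorname{res}(\hat P)\le\operatorname{res}^*+\varepsilon\operatorname{res}(P^\circ)+2^{-k}\operatorname{res}(P_0)
$$
*for every $P^\circ$ of condition number at most $\kappa$. For complete data, with or without anchors, this gives*
$$
\operatorname{res}(\hat P)\le(1+\varepsilon)\operatorname{res}^*+2^{-k}\operatorname{res}(P_0).
$$

**Proof.** Put $L=\operatorname{res}(P_0)$. We may assume $L>0$. Set $\varepsilon'=\varepsilon/(16\kappa)$ and $\rho_j=2^{2-j}\kappa L/\varepsilon$. For $j=0,\dots,k$, obtain $P_{j+1}$ from Theorem 5.1 with matrix $P_jP_j^T$, radius $\rho_j$ and accuracy $\varepsilon'$. Return the best of $P_0,\dots,P_{k+1}$.

Let $\nu=\operatorname{res}(P^\circ)$. If $\nu\ge L/\varepsilon$, then $P_0$ already meets the bound, so assume $\nu<L/\varepsilon$. By (5.7), distances are bounded on sublevel sets of the residual, so a minimizer $P^*$ exists. Moreover,
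$$
\|D(P)-D(P^*)\|\le\kappa\big(\operatorname{res}(P)+\operatorname{res}^*+2\nu\big)\qquad\text{for all admissible }P. \tag{5.8}
$$
In particular, $\|D(P_0)-D(P^*)\|\le\rho_0$.

Suppose $\|D(P_j)-D(P^*)\|\le\rho_j$. Then $\operatorname{res}(P_{j+1})\le\operatorname{res}^*+\varepsilon'\rho_j$. If $\rho_j<16\kappa\nu$, this is at most $\operatorname{res}^*+\varepsilon\nu$ and we are done. Otherwise (5.8) and $\operatorname{res}^*\le\nu$ give
$$
\|D(P_{j+1})-D(P^*)\|\le4\kappa\nu+\kappa\varepsilon'\rho_j\le\rho_{j+1},
$$
and the induction continues. If it reaches $j=k$, use $\varepsilon'\rho_k\le2^{-k}L$.

For complete data every admissible configuration has condition number 1, so we may take $P^\circ=P^*$. ∎

When $P^\circ$ is the true configuration, $\operatorname{res}(P^\circ)$ is the norm of the noise. The cliques of a radio graph keep its condition number bounded.

**Lemma 5.3.** *There is a constant $c_r>0$ with the following property. Let $P^\circ$ lie in $[0,1]^r$, and let $W$ be its radio graph of range $R\in(0,1]$. Suppose that every ball of radius $c_rR$ centered in the cube contains at least $\alpha N$ nodes, where $\alpha>0$. Then the condition number of $P^\circ$ is bounded in terms of $r,R,\alpha$ alone.*

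**Proof.** Let $P$ be admissible and $M=D(P)-D(P^\circ)$. Below, $C$ denotes constants depending only on $r$ and $R$.

Fix nodes $i,j$. Choose a chain of at most $C$ translates, inside the cube, of the simplex with vertices $0,he_1,\dots,he_r$, where $h=R/(8\sqrt r)$. Put $\{p_i^\circ\}$ at the start of the chain and $\{p_j^\circ\}$ at its end. We can arrange that any two consecutive members have a union of diameter at most $R/2$.

Replace each simplex vertex, independently, by a uniformly random node within distance $c_rR$. For small $c_r$, each simplex keeps at least half its volume, and consecutive members have a union of diameter at most $R$. Let $\mathcal F$ be the list of pairs within these unions, and put $\omega=\max_{kl\in\mathcal F}|M_{kl}|$. The matrices $M$ and $W\circ M$ agree on $\mathcal F$, since $M$ vanishes on the diagonal and on anchor pairs.

For a nondegenerate simplex $s_0,\dots,s_r$ and points $x,y\in\mathbb R^r$, we have $\|x-y\|^2=w^TG^{-1}w$. Here $G$ is the Gram matrix of the vectors $s_k-s_0$, and $w_k=(x-y)^T(s_k-s_0)$. Both are linear in squared distances that involve a vertex of the simplex.

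Applied along the chain, this formula expresses $D(P)_{ij}$ as a rational function of the entries in $\mathcal F$. The denominators are products of Gram determinants, and at $P^\circ$ these are bounded away from zero. Hence $|M_{ij}|\le C\omega$ whenever $\omega\le\omega_0(r,R)$. If $\omega>\omega_0$, the triangle inequality along the chain gives $|M_{ij}|\le C(1+\omega)$, which is again at most a constant times $\omega$.

Thus $M_{ij}^2\le C\sum_{kl\in\mathcal F}(W\circ M)_{kl}^2$ for every choice of the nodes. Taking expectations gives
$$
M_{ij}^2\le C\left(\frac{\|W\circ M\|^2}{(\alpha N)^2}+\frac{\|(W\circ M)e_i\|^2+\|(W\circ M)e_j\|^2}{\alpha N}\right).
$$
Summing over $i$ and $j$ proves the lemma. ∎

For fixed $R$, independent uniform nodes satisfy the hypothesis with some $\alpha(r,R)>0$ and with probability tending to one. This follows from the law of large numbers on a fine grid. On that event, Corollary 5.2 holds with $P^\circ$ the true configuration, simultaneously for every choice of the noise.

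## 6 Comparison of the Methods

Let $P=\binom XA$ be the true configuration, and let $\sigma_1\ge\dots\ge\sigma_r>0$ be the singular values of $A$. Every feasible $\bar Y$ of (2.2) is optimal for the complete data $E=\mathcal K(\bar Y)$. So the examples below occur as SDP solutions.

We use one example twice. Let $v$ be a unit right singular vector of $A$ for $\sigma_r$, let $0\le\theta\le1$, and put $C_\theta=I-\theta vv^T$. Since $C_\theta$ is a contraction, the matrix
$$
\bar Y_\theta=\begin{pmatrix}XX^T&XC_\theta A^T\\AC_\theta X^T&AA^T\end{pmatrix}\quad\text{is feasible, with error}\quad\sqrt8\,\theta\sigma_r\|Xv\|. \tag{6.1}
$$
Method 1 returns $XC_\theta$. Geometrically, the sensors keep their exact shape but are tilted out of the space of the anchors.

### 6.1 Errors in the Distances

**Theorem 6.1.** *Let $\bar Y$ be feasible for (2.2) with error $\rho$, and let $\hat P$ be the rounded configuration.*

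1. *Method 2 satisfies $\|D(\hat P)-D(P)\|\le2\sqrt{N+1}\,\rho$.*
2. *For all $r,k\ge1$ there is an instance with $N=2rk+2$ on which Methods 1 and 2 both have $\|D(\hat P)-D(P)\|\ge\sqrt{k/8}\,\rho>0$.*
3. *For Method 1 the ratio $\|D(\hat P)-D(P)\|/\rho$ is unbounded, even for fixed $r$, $m>r$ and $n\ge2$.*

**Proof.** Part 1 follows from (3.1) and Lemma 3.1.

For part 2, place $k$ nodes at each of $\pm e_1,\dots,\pm e_r$, and make one node at each location an anchor. Place two more nodes at $\pm Le_1$, where $L^2=k/2$. Let $\bar Y$ be the Gram matrix obtained by moving these two nodes to $\pm Le_{r+1}$.

Only the $8k$ entries joining the two nodes to the nodes at $\pm e_1$ change, each by $\pm2L$. So $\rho^2=16k^2$. The nonzero eigenvalues of $\bar Y$ are $2k$, repeated $r$ times, and $k$. Hence both methods send the two nodes to the origin. Half of the $8k$ entries are then wrong by $L^2+2L$ and half by $L^2-2L$. The squared error is at least $8kL^4=2k^3$.

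For part 3, take (6.1) with $\theta=1$ and with $Xv$ nonconstant. Shrink $A$ in the direction $v$. Then $\rho\to0$, while $D(XC_1)-D(X)$ is fixed and nonzero. ∎

For fixed $r$, the worst-case loss is therefore unbounded for Method 1 and of order $\sqrt N$ for Method 2. By Corollary 4.6 it is less than 3 for Method 3.

### 6.2 Errors in the Positions

**Theorem 6.2.** *Let $r\ge2$ and $n\ge m$. Suppose that all nodes lie in the unit ball, and that the centered sensor matrix has smallest singular value at least $c\sqrt n$, where $c>0$. Let $0<\rho\le c\sqrt n\,\sigma_r/3$, and consider the feasible $\bar Y$ with error at most $\rho$.*

1. *For Method 1, the largest value of $\|\hat X-X\|$ is exactly $\rho/(\sqrt8\,\sigma_r)$.*
2. *For Methods 2 and 3, always $\|\hat X-X\|\le9\rho/(c\,\sigma_{r-1})$.*
3. *No rule based on $\bar Y$ and $A$ can guarantee less than $\rho/(2\sqrt8\,\sigma_{r-1})$ for all $X$ satisfying these assumptions.*

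**Proof.** For part 1, the sensor–anchor block of $\mathcal K(\bar Y)-D(P)$ is $he^T-2(\hat X-X)A^T$ for some vector $h$. The two terms are orthogonal because $A^Te=0$. The block occurs twice, so $\rho^2\ge8\sigma_r^2\|\hat X-X\|^2$. Equality holds in (6.1) with $\theta=\rho/(\sqrt8\,\sigma_r\|Xv\|)$. This $\theta$ is at most 1 because $\|Xv\|\ge c\sqrt n$.

For part 2, the centered Gram matrices of the estimate and of $P$ differ by at most $3\rho/2$. This follows from (3.1) for Method 2, and from Corollary 4.6 and Lemma 3.1 for Method 3. The smallest singular value of $JP$ is at least $c\sqrt n$. By Lemma 3.2, a rigid motion brings the estimate to $P+\Delta$ with
$$
\|\Delta\|\le\eta:=\frac{3\rho}{c\sqrt{2n}}<\sigma_r .
$$

Starting from this position, the alignment subtracts the mean anchor row, which has norm at most $\eta/\sqrt m$. It then applies an orthogonal matrix $Q$. The identity would fit the anchors to within $\eta$, so the optimality of $Q$ gives $\|A(Q-I)\|\le2\eta<2\sigma_r$. Hence $Q$ has no eigenvalue $-1$.

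The largest singular value $\beta$ of $Q-I$ therefore has multiplicity at least two. It follows that $\|A(Q-I)\|^2\ge\beta^2(\sigma_{r-1}^2+\sigma_r^2)$, so $\beta\le2\eta/\sigma_{r-1}$. Using $\|X\|\le\sqrt n$ and $\sigma_{r-1}\le\sqrt m\le\sqrt n$, we obtain
$$
\|\hat X-X\|\le\eta+\eta\sqrt{n/m}+\beta\|X\|\le\frac{4\eta\sqrt n}{\sigma_{r-1}}\le\frac{9\rho}{c\,\sigma_{r-1}} .
$$

For part 3, let $Q$ rotate the plane of the last two right singular vectors of $A$. A half turn gives $\|X(Q-I)\|\ge2c\sqrt n$, so some angle gives $\|X(Q-I)\|=\rho/(\sqrt8\,\sigma_{r-1})$. The sensors $XQ$ also satisfy the assumptions. The distance matrices of $\binom XA$ and $\binom{XQ}A$ differ in norm by $\sqrt8\,\|X(Q-I)A^T\|\le\rho$. Thus $\bar Y=PP^T$ has error at most $\rho$ for both. Any output is at distance at least $\|X(Q-I)\|/2$ from one of them. ∎

## 7 Concluding Remarks

1. For complete data without fixed anchors, a single convex program determines the optimal squared stress within a factor $2+\sqrt2$, in every dimension. We do not know the best constant for this relaxation, or whether there is an approximation scheme when $r$ is part of the input.

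2. For fixed $r$, the rounding problem raised in [13] can be solved on radio graphs, with the anchors held fixed, in the approximate sense of Theorem 5.1. The exponent in the running time is large, and in Corollary 5.2 it grows with the condition number. We do not obtain a polynomial scheme for the global optimum when the radio range tends to zero.

3. Under the assumptions of Theorem 6.2 with $c$ fixed, Method 2 has position error of optimal order. Method 1 loses a factor of order $\sigma_{r-1}/\sigma_r$, which is large for nearly collinear anchors in the plane or nearly coplanar anchors in space. These are worst-case statements, and we report no numerical tests.

## References

[1] A. Alfakih, A. Khandani, H. Wolkowicz. Solving Euclidean distance matrix completion problems via semidefinite programming. *Comput. Optim. Appl.* 12, 1999.

[2] N. Alon, T. Lee, A. Shraibman. The cover number of a matrix and its algorithmic applications. *APPROX/RANDOM*, 2014.

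[3] P. Anderson, A. Bakshi, S. B. Hopkins. Additive approximation schemes for low-dimensional embeddings. Preprint, 2025.

[4] E. Arias-Castro, A. Javanmard, B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *J. Mach. Learn. Res.* 21, 2020.

[5] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci.* 58, 1999.

[6] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd ed., 2006.

[7] D. Bertsimas, R. Cory-Wright, J. Pauphilet. A new perspective on low-rank optimization. *Math. Program.* 202, 2023.

[8] P. Biswas, Y. Ye. Semidefinite programming for ad hoc wireless sensor network localization. *IPSN*, 2004.

[9] L. Cayton, S. Dasgupta. Robust Euclidean embedding. *ICML*, 2006.

[10] C. Criscitiello. Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799, 2026.

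[11] C. Criscitiello, A. D. McRae, Q. Rebjock, N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. arXiv:2507.15662, 2025.

[12] K. Dhamdhere. Approximating additive distortion of embeddings into line metrics. *APPROX*, 2004.

[13] Y. Ding, N. Krislock, J. Qian, H. Wolkowicz. Sensor network localization, Euclidean distance matrix completions, and graph realization. arXiv:math/0612388, 2006.

[14] F. V. Fomin, P. A. Golovach, M. S. Ramanujan, S. Saurabh. Algorithms for Euclidean distance matrix completion: exploiting proximity to triviality. arXiv:2603.19447, 2026.

[15] R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML*, 2017.

[16] C. Grussler, A. Rantzer, P. Giselsson. Low-rank optimization with convex constraints. *IEEE Trans. Automat. Control* 63, 2018.

[17] A. Javanmard, A. Montanari. Localization from incomplete noisy distance measurements. *Found. Comput. Math.* 13, 2013.

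[18] M. Karpinski, W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. *STOC*, 2009.

[19] Y. Li, P. M. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.* 62, 2001.

[20] H.-D. Qi, X. Yuan. Computing the nearest Euclidean distance matrix with low embedding dimensions. *Math. Program.* 147, 2014.

[21] I. Razenshteyn, Z. Song, D. P. Woodruff. Weighted low rank approximations with provable guarantees. *STOC*, 2016.

[22] J. B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. *Allerton Conference*, 1979.

[23] A. M.-C. So, Y. Ye. Theory of semidefinite programming for sensor network localization. *Math. Program.* 109, 2007.

[24] A. M.-C. So, Y. Ye, J. Zhang. A unified theorem on SDP rank reduction. *Math. Oper. Res.* 33, 2008.

[25] I. Söderkvist. Perturbation analysis of the orthogonal Procrustes problem. *BIT* 33, 1993.

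[26] R. Sonthalia, G. Van Buskirk, B. Raichel, A. C. Gilbert. How can classical multidimensional scaling go wrong? *NeurIPS*, 2021.

[27] Y. Takane, F. W. Young, J. de Leeuw. Nonmetric individual differences multidimensional scaling: an alternating least squares method with optimal scaling features. *Psychometrika* 42, 1977.

[28] Z. Zhang, L. Wu. Optimal low-rank approximation to a correlation matrix. *Linear Algebra Appl.* 364, 2003.
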